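# A Sharp Threshold for the Proportion of Good Observations in Spatial Prediction without Reference Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field in dimension $d\ge2$, with a Matérn-type spectrum of smoothness $\nu$, is read at Poisson sites of intensity $N\to\infty$. A vanishing proportion $q$ of the readings is exact. The others carry independent additive noise with a regular density that peaks at zero. The model parameters are known, but the exact readings are not labelled. For $\nu\ge d$ we prove that the optimal rate of prediction jumps at a critical constant. With a fixed noise law and $q=aN^{-\nu/(\nu+d)}$, the rate is $N^{-\nu/(\nu+d)}$ for every $a>a_c$, as if all labels were known. For every $a<a_c$ it is $N^{-\nu/(2\nu+d)}$, as if no reading were exact. If moreover $\nu>d$, the noise is Gaussian and the region is fixed, then below the threshold no method improves on kriging even by a constant factor. For $\nu<d$ there is no threshold, and we find the optimal rate. The critical constant is characterized but not computed.

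## 1 Introduction

Crowdsourced spatial data mix accurate readings with corrupted ones, and the analyst is rarely told which are which. Chakraborty, Lahiri and Wilson (2020) scored such readings against reference stations. Chakraborty and Lahiri (2019) studied scores that use neighbouring readings only. They proved consistency of the resulting regression estimator when more than three quarters of the readings are exact, and left the theory of prediction open. Their work raises a question about all methods of this kind: how small can the proportion of good readings be before the lack of reference data makes them unusable?

We answer this question for Gaussian fields under additive corruption. The answer depends on one dimensionless index $\kappa_n$, and for smooth fields it is all or nothing. When $\kappa_n$ stays above a constant $\kappa_c(d,\nu)$, labels would not improve the rate of prediction. When it stays below the same constant, the good readings do not improve the rate at all. For a fixed noise law, an arbitrarily small relative change in their number can therefore change the error by a power of the sample size.

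The closest earlier result is that of Arias-Castro, Donoho and Huo (2006). They found the order of the number of points on a Hölder curve that is needed for detection in uniform clutter, with different constants in the upper and lower bounds. Estimation with an unknown subset of precise observations has been studied for a common mean (Liang and Yuan, 2020; Compton and Valiant, 2024, 2025; Han, Shetty and Shkrob, 2026) and for linear regression (Compton and Schramm, 2026). Those results concern finitely many parameters and leave constant or logarithmic factors undetermined. Exact all-or-nothing thresholds are known in discrete planted models (Niles-Weed and Zadik, 2021; Mossel et al., 2023).

We prove sharpness without evaluating the threshold, by following a fractional moment of a local likelihood ratio. If its logarithm is unbounded per unit volume, some rare local pattern reveals the field, and enough copies of the pattern can be found to reconstruct it. If it is bounded, the data contain too little information. Rare regions and fractional moments are ideas from the theory of disordered polymers (Bodineau and Giacomin, 2004; Derrida et al., 2009). We also use local nondeterminism (Pitt, 1978) and the analyticity of symmetric Markov semigroups (Stein, 1970).

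Section 2 formulates the problem. Section 3 gives the conditions and results, Section 4 an example, and Section 5 the remaining questions. Proofs are in Appendix A.

## 2 Veracity scores and the prediction problem

The process of interest is $Y(s)=\mathbf x(s)'\beta+\epsilon(s)$. The reading $Z_i$ at site $s_i$ is *good* if $Z_i=Y(s_i)$, and *bad* otherwise. The veracity score of Chakraborty and Lahiri (2019) is
$$\exp\{-|Z_i-\text{local median}|/\text{local interquartile range}\}.$$
It is used to weight and smooth the data before kriging.

To cover every such method, we call any possibly randomized function of the data and the prediction site a *predictor*. It may depend on the model parameters, but not on the labels. The prediction site $s_0$ is uniform on the sampling region and independent of everything else. A sequence $v_n$ is the *optimal rate* if some predictor satisfies $\hat Y(s_0)-Y(s_0)=O_p(v_n)$ and none has error $o_p(v_n)$, even along a subsequence.

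## 3 Asymptotic limits of prediction without reference data

Throughout, $d\ge2$ and $\nu>0$ are fixed. The letters $c,C$ denote positive constants that do not depend on $n$.

### 3.1 Model specification

The quantities $N,q,\tau,\lambda$ below may depend on $n$, while $g$ and $f$ are fixed.

- **(C.1)** The mean of $Y$ and its derivatives of each order are bounded uniformly in $n$. The field $\epsilon$ is centred, stationary and Gaussian, with covariance $\int e^{i\omega\cdot s}g(\omega)\,d\omega$. Here $g(\omega)\asymp(1+|\omega|)^{-2\nu-d}$, and $|\omega|^{2\nu+d}g(\omega)\to\sigma^2$ as $|\omega|\to\infty$.
- **(C.2)** The sites form a Poisson process of intensity $N$ on $[0,\lambda]^d$, where $\lambda$ is a positive integer. Each reading is good with probability $q$. Otherwise $Z_i=Y(s_i)+\tau\xi_i$, where $\xi_i$ has density $f$. The field, sites, labels and $\xi_i$ are all independent.
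- **(C.3)** The density $f$ is Lipschitz, has mean zero and finite variance, and satisfies $f\le f(0)$. For small $|t|$, $\int\{f(z-t)-f(z)\}^2/f(z)\,dz\le Ct^2$.
- **(C.4)** $q\to0$, $Nq\to\infty$ and $N\tau^{d/\nu}\to\infty$.

Condition (C.1) covers the Matérn family. Condition (C.2) allows both fixed and mixed-increasing domains. Normal, Laplace and logistic densities satisfy (C.3). The last part of (C.4) says that the noise exceeds the error of interpolating $N$ exact readings.

Define
$$u_n=(Nq)^{-\nu/d},\qquad r_n=\min\{1,(\tau^2/N)^{\nu/(2\nu+d)}\},\qquad \kappa_n=\frac{q\,\tau}{\sigma f(0)\,u_n}.$$
Here $u_n$ is the rate for interpolating the good readings, and $r_n$ is the rate when every reading is bad. The index $\kappa_n$ compares the number of good readings with the number of bad ones that fall within about $\sigma u_n$ of the truth. If $\liminf\kappa_n>0$ then $u_n=o(r_n)$, because $\tau^2/N\asymp(\kappa_n^2/q)\,u_n^{2+d/\nu}$.

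### 3.2 The critical constant

Let $\psi$ be smooth, radial and supported in the ball of radius $1/2$, with $\int\psi\ne0$. Let $W$ be the centred stationary Gaussian field with spectral density
$$w(\omega)=\int_0^1t^{2\nu+d-1}\hat\psi(t\omega)^2\,dt.$$
We normalize $\psi$ so that the same integral over $(0,\infty)$ equals $|\omega|^{-2\nu-d}$. Then $w\asymp(1+|\omega|)^{-2\nu-d}$, and $|\omega|^{-2\nu-d}-w$ is nonnegative and decays faster than any power. The restrictions of $W$ to sets at distance at least 1 are independent.

A *cell* is a closed unit cube of the integer lattice. Let $X$ be a union of $|X|$ cells, and let $\mu,\kappa>0$ and $\rho=\mu^{1+\nu/d}/\kappa$. Write $Q$ for the law of a Poisson process of intensity $\rho$ on $X\times\mathbb R$. Write $P$ for its law after adding the points $(s,W(s))$ at independent Poisson sites of intensity $\mu$. By the Mecke formula, the likelihood ratio at a configuration $\Pi$ is
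$$L_X=e^{-\mu|X|}\sum_{S\subset\Pi\text{ finite}}F_0(S),\qquad F_0(S)=(\mu/\rho)^{|S|}\gamma(S).\tag{3.1}$$
Here $\gamma(S)$ is the joint density of $W$ at the sites of $S$, evaluated at the heights of $S$.

Put $\ell=\lfloor\nu\rfloor$, $k_0=\binom{\ell+d}{d}$, $k_1=d+1+k_0(\ell+1)$ and $\theta_0=1/(4k_1)$. Note that $\theta_0<\min(1,d/\nu)$. Define
$$\Phi(\kappa,\mu)=\sup_X\frac{\log E_QL_X^{1+\theta_0}}{|X|},\qquad \kappa_c=\sup\Big\{\kappa:\sup_{\mu>0}\Phi(\kappa,\mu)<\infty\Big\},$$
with $\sup\emptyset=0$. Lowering $\kappa$ adds independent Poisson points under both laws, so $\Phi$ is nondecreasing in $\kappa$.

**Proposition 3.1.** *The constant $\kappa_c$ is finite. It is positive if and only if $\nu\ge d$.*

**Proposition 3.2.** *If $\nu>d$ and $\kappa<\kappa_c$, then $\Phi(\kappa,\mu)\to0$ as $\mu\to\infty$.*

### 3.3 Optimal rates of prediction

**Theorem 3.1.** *Assume (C.1)–(C.4).*

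*(a) If $\liminf\kappa_n>\kappa_c$, the optimal rate is $u_n$. This is also the optimal rate when the labels are revealed.*

*(b) If $\limsup\kappa_n<\kappa_c$, the optimal rate is $r_n$.*

**Corollary 3.1.** *Assume (C.1)–(C.3), with $\nu\ge d$, $\tau$ fixed, $N\to\infty$ and $q=aN^{-\nu/(\nu+d)}$. Put*
$$a_c=\{\kappa_c\,\sigma f(0)/\tau\}^{d/(\nu+d)}\in(0,\infty).$$
*The optimal rate is $N^{-\nu/(\nu+d)}$ if $a>a_c$, and $N^{-\nu/(2\nu+d)}$ if $0<a<a_c$.*

**Remark 3.1.** The theorem shows that $\kappa_c$ does not depend on $\psi$, so it is a function of $(d,\nu)$ alone. The covariance enters the threshold only through $\sigma$, and the noise only through its density at zero. Since $\kappa_n$ increases with $\tau$, making the bad readings noisier can improve the rate.

Rough fields show a gradual change instead.

**Theorem 3.2.** *Assume (C.1)–(C.4) and $\nu<d$. The optimal rate is $\min\{r_n,\ u_n\max(1,\kappa_n^{-\nu/(d-\nu)})\}$.*

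### 3.4 Asymptotic efficiency of kriging below the threshold

Let $\hat Y_K$ be the simple kriging predictor that treats every reading as having noise variance $\tau^2$.

**Theorem 3.3.** *Assume (C.1)–(C.4), with $\nu>d$, $f$ standard normal, and $\tau,\lambda$ fixed. If $\limsup\kappa_n<\kappa_c$, then*
$$\frac{\inf_{\hat Y}E\{\hat Y(s_0)-Y(s_0)\}^2}{E\{\hat Y_K(s_0)-Y(s_0)\}^2}\to1.$$

**Remark 3.2.** In this regime no scoring rule gives a first-order gain. Yet when $\kappa_n$ is bounded away from zero, labels would reduce the error by a power of $N$.

## 4 Example: planar Matérn fields

Take $d=2$ and a fixed noise law satisfying (C.3). Theorem 3.1 and Proposition 3.1 give the following rates.

| $\nu$ | $q$ | $a_c$ | Rate for $a<a_c$ | Rate for $a>a_c$ |
|---|---|---|---|---|
| $1/2$ | $aN^{-1/5}$ | zero | – | $N^{-1/5}$ |
| $3/2$ | $aN^{-3/7}$ | zero | – | $N^{-3/7}$ |
| $2$ | $aN^{-1/2}$ | positive | $N^{-1/3}$ | $N^{-1/2}$ |
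| $5/2$ | $aN^{-5/9}$ | positive | $N^{-5/14}$ | $N^{-5/9}$ |

## 5 Conclusion

In this model, a polynomially small proportion of unlabelled good readings can give the same rate as labelled ones. For $\nu\ge d$ the required proportion has a sharp threshold.

We have not found the value of $\kappa_c$, nor the behaviour when $\nu\ge d$ and $\kappa_n\to\kappa_c$. The predictor used above the threshold establishes attainability and is not a practical algorithm. Unknown parameters, and the multiplicative noise allowed by Chakraborty and Lahiri (2019), are not treated.

## Appendix A: Proofs

Working *in units of $h$* means dividing sites by $h$ and heights by $\sigma h^\nu$. The good sites then have intensity $\mu=Nqh^d$. Given $Y$, the bad points form a Poisson process with intensity
$$j_Y(s,z)=(1-q)\rho_n\frac{f\{(z-Y(s))/\tau'\}}{f(0)},\qquad \tau'=\frac{\tau}{\sigma h^\nu},\qquad\rho_n=\frac{\mu^{1+\nu/d}}{\kappa_n}=\frac{Nh^df(0)}{\tau'}.$$
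By (C.4),
$$h^\nu=O(r_n)\quad\Longrightarrow\quad\tau'\to\infty\ \text{ and }\ \rho_n/\tau'=O(1).\tag{A.1}$$
We write KL for Kullback–Leibler divergence and $I$ for mutual information. The Cameron–Martin norm $\|\cdot\|_W$ of $W$ is equivalent to the Sobolev norm of order $\nu+d/2$. Polynomials have degree at most $\ell$ unless stated otherwise.

### A.1 Auxiliary lemmas

**Lemma A.1.** *(i) On a cube of side $t\le1$, each of $Y$ and $W$ differs from a random polynomial by at most $Ct^{2\nu}$ in mean square at every point.*

*(ii) There are $\varepsilon_h\to0$ as $h\to0$ such that, in units of $h$,*
$$Y=(1-\varepsilon_h)^{1/2}W+R+\Xi$$
*with independent summands. The field $\Xi$ is centred, with spectral density at most $2\varepsilon_hw$. The field $R$ is smooth. Its derivatives of each order above $\ell$ have second moments bounded uniformly in $h$, and the others have second moments $O(h^{-C})$.*

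*Proof.* (i) Frequencies above $1/t$ contribute variance $O(t^{2\nu})$. The remaining field has derivatives of order $\ell+1$ with second moments $O(t^{2\nu-2\ell-2})$. Apply Taylor's formula.

(ii) The rescaled spectral density is $g_h(\omega)=\sigma^{-2}h^{-2\nu-d}g(\omega/h)\asymp(h+|\omega|)^{-2\nu-d}$. It equals $(1+o(1))|\omega|^{-2\nu-d}$ uniformly on $|\omega|\ge h^{1/2}$, and tends to infinity uniformly elsewhere. So we can choose $\varepsilon_h\to0$ with $g_h\ge(1-\varepsilon_h)w$ everywhere and $g_h\le(1+\varepsilon_h)|\omega|^{-2\nu-d}$ on $|\omega|\ge1$.

Give $R$ the mean of $Y$ and the spectral density $\{g_h-(1+\varepsilon_h)w\}_+$, and give $\Xi$ what remains. The density of $R$ decays faster than any power, uniformly in $h$, and is at most $C(h+|\omega|)^{-2\nu-d}$. The moment bounds follow. ∎

Let $\Lambda_\rho$ be the measure on finite subsets of $X\times\mathbb R$ that equals $\rho^k/k!$ times Lebesgue measure on $k$-tuples. For a configuration $\Pi$ define
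$$\mathcal JF=\sum_{S\subset\Pi\text{ finite}}\int(-1)^{|S'|}F(S\cup S')\,d\Lambda_\rho(S').$$
Integrating out the heights in $S'$ shows that $L_X=\mathcal JF_0$.

**Lemma A.2.** *For $1\le p\le2$, $E_Q|\mathcal JF|^p\le\int2^{|S|}|F(S)|^p\,d\Lambda_\rho(S)$.*

*Proof.* For $p=1$ this follows from the Mecke formula, since a set $S$ splits in $2^{|S|}$ ways. For $p=2$, $\mathcal JF$ is a sum of multiple Poisson integrals. Their orthogonality gives $E_Q|\mathcal JF|^2=\int|F|^2d\Lambda_\rho$ (Last and Penrose, 2017, Chapter 12). The Riesz–Thorin theorem gives the other cases. ∎

For a finite set $S$ of sites, let $\Sigma_S$ be the covariance matrix of $W$ on $S$. Let $c(S)$ be the number of cells that $S$ meets, and put $n_S(a)=\min\{1,\operatorname{dist}(a,S\setminus\{a\})\}$.

**Lemma A.3.** *Let $\theta=\min(1,d/\nu)$. There is $\delta_0>0$ such that, for $\delta\le\delta_0$, $M\ge1$ and $0<\varepsilon\le1$,*
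$$\sum_{k\ge0}\frac{\delta^k}{k!}\int_{X^k}\mathbf 1\{n_S\le\varepsilon\text{ on }S\}\,M^{c(S)}(\det\Sigma_S)^{-\theta/2}\,dS\le\exp\big(C\delta M^{3^d}\varepsilon^{1/2}|X|\big).$$

*Proof.* Let $\sigma(s\mid T)$ be the conditional standard deviation of $W(s)$ given its values on $T$. If $\varphi$ vanishes on $T$, the Cauchy–Schwarz inequality gives $\sigma(s\mid T)\ge|\varphi(s)|/\|\varphi\|_W$. A smooth bump of height 1 and radius $t\le1$ has norm $O(t^{-\nu})$. Hence
$$\sigma(s\mid T)\ge c\min\{1,\operatorname{dist}(s,T)\}^\nu.\tag{A.2}$$

We need a better bound for close pairs. Let $a$ be the point of $T$ nearest to $s$, and suppose $t=|s-a|\le b:=n_T(a)$. All other points of $T$ are at least $b/2$ from $s$. Multiply a bump of radius $b/2$ at $s$ by the linear function $\langle\,\cdot-a,s-a\rangle/(tb)$. The product vanishes on $T$, equals $t/b$ at $s$, and has norm $O(b^{-\nu})$. Since $\theta\le d-1$ and $\theta\nu\le d$,
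$$\sigma(s\mid T)^{-\theta}\le C(b/t)^\theta b^{-\theta\nu}\le Ct^{1-d}/n_T(a).\tag{A.3}$$

Order $S$ by always choosing a point farthest from those already chosen, with distances capped at 1. The successive distances are nonincreasing. Call the first $m$ points, for which the distance is 1, the *roots*. They can be permuted in $m!$ ways. Every other point is within distance 1 of a root, so $c(S)\le3^dm$. The quantity $(\det\Sigma_S)^{1/2}$ is the product of the successive conditional standard deviations. We bound the indicator by $\varepsilon^{m/2}\prod_{\text{roots }a}n_S(a)^{-1/2}$.

Suppose a non-root $s$ is added to the current set $T$, with nearest point $a$ at distance $t$. The ordering gives $t\le n_T(a)$. The values $n_T(a')$ change for at most $C$ points $a'$, because any two such points subtend an angle of at least $60^\circ$ at $s$. For $a'\ne a$ the value falls by at most a factor 2, since $|a'-a|\le2|a'-s|$.

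The product over roots therefore grows by at most a factor $C\{n_T(a)/t\}^{1/2}$. With (A.3), the step has total weight at most
$$C\delta\,t^{1/2-d}n_T(a)^{-1/2}.$$
The same observation shows that $\Psi(T)=\sum_{a\in T}n_T(a)^{-1/2}$ satisfies $\sqrt t\,\Psi(T\cup\{s\})\le\sqrt t\,\Psi(T)+C$.

Let $H_j(T,l)$ be the integrated weight of all continuations of $T$ by at most $j$ points, with nonincreasing distances at most $l$. We claim that $H_j(T,l)\le e^{\sqrt l\,\Psi(T)}$. This holds for $j=0$. By induction and polar coordinates around each $a$,
$$H_{j+1}(T,l)\le1+C\delta\,\Psi(T)\int_0^lt^{-1/2}e^{\sqrt t\,\Psi(T)}dt=1+2C\delta\big(e^{\sqrt l\,\Psi(T)}-1\big).$$
This proves the claim when $2C\delta\le1$.

The set of roots has $\Psi=m$. By (A.2), the sum in the lemma is therefore at most $\sum_m(C\delta M^{3^d}\varepsilon^{1/2}|X|)^me^m/m!$. ∎

The integral of $\gamma(S)^{1+\theta}$ over the heights is at most $(\det\Sigma_S)^{-\theta/2}$. Lemma A.2, and Lemma A.3 with $M=\varepsilon=1$, thus give
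$$\Phi(\kappa,\mu)\le C\delta\quad\text{whenever}\quad\delta:=2\mu(\mu/\rho)^\theta\le\delta_0.\tag{A.4}$$
Here $\delta=2\kappa^{d/\nu}$ if $\nu\ge d$, and $\delta=2\mu^2/\rho$ if $\nu<d$.

The next lemma turns local tests into a predictor. We work in units of $h\to0$. Let $\mathcal P$ be the set of polynomials with integer coefficients, and let $|p|_b$ be the largest absolute coefficient of $p(b+\cdot)$. For $b\in\mathbb Z^d$, obtain $p_b\in\mathcal P$ by rounding the Taylor coefficients of $R$ at $b$. Taylor's formula and Lemma A.1 give
$$E|p_{b'}-p_b|_b\le CD^{\ell+1}\quad\text{if }\|b'-b\|_\infty\le D,\ D\ge1.\tag{A.5}$$
A *block* is a cube $b+[0,D)^d$, with $b\in D\mathbb Z^d$, inside the sampling region.

**Lemma A.4.** *There is an integer $C_0$ with the following property. Fix integers $\Gamma\ge2$, $D\ge1$ and a number $M'$. Suppose each block accepts or rejects each $p\in\mathcal P$, and different blocks are independent given $Y$. Suppose that for large $n$:*

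*(i) block $b$ accepts $p_b$ with probability at least $1-C/\Gamma$;*

*(ii) given $Y$, any $p$ with $|p-Y|>M'$ throughout the block is accepted with probability at most $(\Gamma D)^{-C_0\Gamma}$.*

*Then some predictor and some constant $M''$ satisfy, in units of $h$,*
$$\limsup\Pr\{|\hat Y(s_0)-Y(s_0)|>M''\}\le C\Gamma^{-1/2}.$$

*Proof.* Let $B$ be the number of blocks, so that $B/\log(1/h)\to\infty$. Call an array $(p'_b)$, indexed by blocks, *admissible* if
$$|p'_0|_0\le h^{-C},\qquad\sum_{b,b'\text{ adjacent}}|p'_{b'}-p'_b|_b\le\Gamma D^{\ell+1}B.$$
For $y\ge1$, there are at most $(Cy)^m$ vectors in $\mathbb Z^m$ with $\ell^1$ norm at most $my$. Applying this along a spanning tree of the blocks gives at most $(\Gamma D)^{C_1B}$ admissible arrays. Take an integer $C_0\ge C_1+2$.

Call an acceptance *false* if the polynomial is as in (ii). The probability that some admissible array has at least $B/\Gamma$ false acceptances is at most $2^B(\Gamma D)^{(C_1-C_0)B}$, which tends to zero.

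Choose an admissible array $(\hat p_b)$ with the most acceptances, and predict by $\hat p_b$ on block $b$. By (A.5), (i) and Markov's inequality, the true array is admissible and has at most $B\Gamma^{-1/2}$ rejections, with probability at least $1-C\Gamma^{-1/2}-o(1)$. Outside an event of probability $C\Gamma^{-1/2}+o(1)$, all but $2B\Gamma^{-1/2}$ blocks therefore contain a point where $|\hat p_b-Y|\le M'$.

By equivalence of norms on polynomials, there is an integer $m_0$ with the following property. If a cube is divided into $m_0^d$ equal subcubes and $|p|\le1$ at some point of each, then $|p|\le2$ on the cube. Arrange the blocks in such groups of $m_0^d$. Incomplete groups occupy a vanishing fraction of the region. With probability at least $1-C\Gamma^{-1/2}-o(1)$, the group containing $s_0$ has three properties:

- each of its blocks contains a point where $|\hat p_b-Y|\le M'$;
- its adjacent blocks satisfy $|\hat p_{b'}-\hat p_b|_b\le\Gamma^2D^{\ell+1}$, by admissibility;
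- $Y$ is within a large constant of one polynomial $p$ on the group, by Lemma A.1(ii).

Each $\hat p_b-p$ is then bounded at one point of every block in the group, and hence on the whole group. ∎

Suppose the lemma applies for every large $\Gamma$, with $h^\nu\asymp v_n$. Then a single predictor has error $O_p(v_n)$, namely a draw $Y'$ from the conditional law of $Y$ given the data. Indeed $Y'(s_0)-\hat Y(s_0)$ has the same law as $Y(s_0)-\hat Y(s_0)$ for every predictor $\hat Y$.

**Lemma A.5.** *Fix $\eta\in(0,1/4)$ and put $\tilde\kappa_n=\kappa_n/\{(1-\eta)(1-2\eta)^{1/2}\}$. Let $h=h_n$ be reciprocals of integers with $\varepsilon_h\le\eta$ and $h^\nu=O(r_n)$, and put $\mu=Nqh^d$. If $\Phi(\tilde\kappa_n,\mu)$ is bounded, no predictor has error $o_p(h^\nu)$ along any subsequence. If instead $\mu$ is bounded, the same holds even when the labels are revealed.*

*Proof.* In units of $h$ the region consists of $K$ cells. Write $Y=Y_0+V$ with $V=\eta^{1/2}W'+(1-2\eta)^{1/2}W$. Here $Y_0,W,W'$ are independent and $W'$ is a copy of $W$. We first show that
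$$I(W';\text{data}\mid Y_0)\le CK.\tag{A.6}$$

In each cell, let $m$ be the least positive integer such that $|V|\le m$ and $V$ oscillates by at most $1/2$ on each of the $m^d$ equal subcubes. Rounding one value per subcube gives a step function $G$ with $|V-G|\le1$. Hölder continuity and Fernique's theorem show that $m$ has all moments. So $G$ has entropy at most $CK$.

Let $\rho'=(1-\eta)\rho_n$, and let $\mathcal S$ be the slab $\{|z-Y_0(s)-G(s)|\le1\}$, which contains the graph of $Y$. Define two point processes:

- $\mathcal A$ consists of the good points and an independent Poisson process of intensity $\rho'$ at all heights;
- $\mathcal B$ is conditionally independent of $\mathcal A$ given the fields, and is Poisson with intensity $j_Y-\rho'\mathbf 1_{\mathcal S}$.

For large $n$ the latter intensity is at least $\eta j_Y/2$, by (A.1), and the same holds with $Y_0+G$ in place of $Y$. The data can be realized as $(\mathcal A\cap\mathcal S)\cup\mathcal B$.

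Given $Y_0$ and $W'$, shifting and rescaling heights turns $\mathcal A$ into the model of Section 3.2 with parameters $(\tilde\kappa_n,\mu)$. Such shifts preserve a homogeneous Poisson process. By Jensen's inequality,
$$I(W';\mathcal A\mid Y_0)\le\mathrm{KL}(P\|Q)\le\theta_0^{-1}\Phi(\tilde\kappa_n,\mu)K.$$
Revealing $G$ adds at most $CK$. Revealing $\mathcal B$ then adds at most its expected divergence from the version with $Y_0+G$ in place of $Y$. By (C.3) and (A.1), this is at most
$$\frac2\eta\,E\int\frac{(j_Y-j_{Y_0+G})^2}{j_{Y_0+G}}\le CK\rho_n/\tau'\le CK.$$
This proves (A.6) in the first case.

If $\mu$ is bounded, take $\rho'=0$, so that $(\mathcal A,\mathcal B)$ is the labelled sample. Since $W$ and $W'$ have the same covariance, $I(W';\mathcal A\mid Y_0)=\frac12\mu K\log\{1+\eta/(1-2\eta)\}$. Again (A.6) follows.

Now suppose the error is $o_p(1)$ in units of $h$ along a subsequence. Fix a small $\delta$ with $1/\delta$ an integer. By averaging, there is a translate of the grid $\delta\mathbb Z^d$ on which the average of $E\min(1,|\hat Y-Y|)$ tends to zero.

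Parseval's identity on $[-\pi/\delta,\pi/\delta]^d$ shows that the covariance matrix of $W'$ on the grid is at least $c^2\delta^{2\nu}$ times the identity. We can therefore write $W'(t)=c\delta^\nu\zeta_t+U_t$ there, with independent standard normal $\zeta_t$ that are independent of $U$. By (A.6),
$$\sum_tI(\zeta_t;\text{data},Y_0)\le CK.$$

Let $\Delta_t$ be the forward difference at $t$ of order $\ell+1$ and step $\delta$ along the first axis. There are $K\delta^{-d}$ grid points. By Markov's inequality we can choose $t=t_n$ whose stencil lies in the region, such that $I(\zeta_t;\text{data},Y_0)\le C\delta^d$ and $\Delta_t(\hat Y-Y)\to0$ in probability. The pair $(\zeta_t,\Delta_tV)$ has a fixed Gaussian law, so lower semicontinuity of mutual information gives $I(\zeta_t;\Delta_tV)\le C\delta^d$.

On the other hand, $\operatorname{Var}\Delta_tV\le C\delta^{2\nu}$ by Lemma A.1(i), while $|\operatorname{Cov}(\zeta_t,\Delta_tV)|=c\eta^{1/2}\delta^\nu$. The correlation is thus bounded away from zero uniformly in $\delta$. For small $\delta$ this is a contradiction. ∎

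### A.2 Proofs of the main results

#### A.2.1 Proof of Proposition 3.1

If $\nu\ge d$, then (A.4) gives $\kappa_c>0$.

If $\nu<d$, take $X$ to be one cell, fix $\kappa$, and let $\mu\to\infty$. Then $\mu^2/\rho\to\infty$. Consider the event that $X\times[-M,M]$ contains more than $2M\rho+\mu/2$ points. By Chebyshev's inequality its $Q$-probability tends to zero, while for large $M$ its $P$-probability eventually exceeds $1/2$. Hölder's inequality gives $E_QL_X^{1+\theta_0}\to\infty$. Hence $\kappa_c=0$.

For finiteness, again take one cell, and let $S$ be any $k$ sites in it. Apply Lemma A.1(i) on $m^d$ subcubes. The eigenvalues of $\Sigma_S$ after the largest $k_0m^d$ then sum to at most $Ckm^{-2\nu}$. So the $j$th eigenvalue is at most $Ckj^{-1-2\nu/d}$, and
$$\log\det\Sigma_S\le Ck-(2\nu/d)\,k\log k.$$
Under $P$, keep only the term of (3.1) that belongs to the added points. Their number $k$ satisfies $E\,k\log k\ge\mu\log\mu$. As $\mu/\rho=\kappa\mu^{-\nu/d}$, we obtain $E_P\log L_X\ge\mu(\log\kappa-C)$. For $\kappa>e^C$ this is unbounded in $\mu$, and so is $\Phi(\kappa,\mu)$. ∎

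#### A.2.2 Proof of Proposition 3.2

Let $\tilde L_X=\sum_{X'\subset X}(-1)^{|X|-|X'|}L_{X'}$, where the sum runs over unions of cells and $L_\emptyset=1$. Then $L_X=\sum_{X'\subset X}\tilde L_{X'}$. Also $\tilde L_X=\mathcal JF$, where $F=F_0\mathbf 1\{S\text{ meets every cell of }X\}$.

*Step 1: small $\kappa$.* Let $\theta=d/\nu$ and suppose $4\kappa^\theta\le\delta_0$. We claim that for every $M\ge1$, once $\mu^2/\rho$ is small enough in terms of $M$,
$$\|\tilde L_X\|_{L^{1+\theta}(Q)}\le(2/M)^{|X|}\quad\text{for all }X.\tag{A.7}$$

Call a point of $S$ *isolated* if its site is more than $\varepsilon$ from all other sites of $S$. Give the Poisson points independent fair colours 1 and 2. For a coloured set $S=(S_1,S_2)$, put
$$F'(S_1,S_2)=2^{|S|}F(S)\,\mathbf 1\{S_2\text{ is the set of isolated points of }S\}.$$
The average of $F'$ over colourings is $F$. Thus $\mathcal JF$ is the conditional expectation of the two-colour integral of $F'$, given the uncoloured points.

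The two colours are independent Poisson processes of intensity $\rho/2$. Apply Lemma A.2 to the first and the $L^2$ identity to the second:
$$E_Q|\tilde L_X|^{1+\theta}\le\int2^{|S_1|}\Big(\int F'^2\,d\Lambda_{\rho/2}(S_2)\Big)^{(1+\theta)/2}d\Lambda_{\rho/2}(S_1).$$
Where $F'\ne0$, we have $1\le M^{c(S_1)+|S_2|-|X|}$, and every point of $S_1$ has a neighbour in $S_1$ within $\varepsilon$. Factor $\gamma(S)$ into $\gamma(S_1)$ and the conditional density of the heights of $S_2$. By (A.2), the square of the latter integrates to at most $(C\varepsilon^{-\nu})^{|S_2|}$. Summing over $S_2$ and applying Lemma A.3 to $S_1$ gives
$$\|\tilde L_X\|_{1+\theta}\le M^{-|X|}\exp\big\{C\big(M^2\varepsilon^{-\nu}\mu^2/\rho+M^{2\cdot3^d}\varepsilon^{1/2}\big)|X|\big\}.$$
Choose $\varepsilon$ small, and then $\mu^2/\rho$ small, to obtain (A.7).

*Step 2: continuation up to $\kappa_c$.* Fix $\kappa<\kappa'<\kappa_c$ and $\rho=\mu^{1+\nu/d}/\kappa$. Define $t_0$ by $e^{(1+\nu/d)t_0}=\kappa'/\kappa$. Let $\tilde L_X(t)$ denote $\tilde L_X$ computed with $\mu e^{t_0-t}$ in place of $\mu$, and the same $\rho$.

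Let $\mathcal T_t$ be the Markov semigroup that keeps each point with probability $e^{-t}$ and adds a Poisson process of intensity $(1-e^{-t})\rho$. It is symmetric with respect to $Q$. It maps the law $P$ to the law of the same form with a thinned set of added points. Hence $\tilde L_X(t)=\mathcal T_t\tilde L_X(0)$.

A strongly continuous symmetric Markov semigroup extends to an analytic family of contractions of $L^p$, $1<p<\infty$, on the sector $|\arg t|<\frac\pi2(1-|2/p-1|)$ (Stein, 1970, Chapter III). Take $p=1+\theta_0$. Since $\kappa'<\kappa_c$, the definition of $\tilde L_X$ gives $\|\tilde L_X(0)\|_p\le C^{|X|}$ uniformly in $\mu$. The same bound then holds throughout the sector.

Because $\nu>d$, we have $\mu^2/\rho=\kappa\mu^{1-\nu/d}\to0$ as $\mu\to\infty$. So there is a fixed $t_1>t_0$ such that, for every $M$ and all large $\mu$, (A.7) holds for $\tilde L_X(t)$ on the ray $t\ge t_1$. Let $\alpha>0$ be the harmonic measure of that ray in the slit sector, seen from $t_0$. The two-constants theorem gives
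$$\|\tilde L_X(t_0)\|_p\le\{C(2/M)^\alpha\}^{|X|}.$$
Summing over $X'\subset X$ yields $\|L_X\|_p\le\{1+C(2/M)^\alpha\}^{|X|}$. Since $M$ is arbitrary, the proposition follows. ∎

#### A.2.3 Proof of Theorem 3.1 and Corollary 3.1

*Lower bounds.* For (a), apply the second case of Lemma A.5 with $h^\nu\asymp u_n$. For (b), choose $\eta$ so that $\limsup\tilde\kappa_n<\kappa_c$. Apply the first case with $h^\nu\asymp r_n$, taking the constant small enough that $\varepsilon_h\le\eta$.

*The rate $r_n$ is always attainable.* If $r_n=1$, predict by the mean. Otherwise fit a polynomial by least squares on a cube of side $h=r_n^{1/\nu}$ containing $s_0$. Since $Nh^d\to\infty$, the normalized design matrix converges to a nonsingular limit. Lemma A.1(i) gives error $O_p\{h^\nu+\tau(Nh^d)^{-1/2}\}=O_p(r_n)$.

It remains to attain $u_n$ in (a). We construct the tests required by Lemma A.4. Fix $\kappa$ with $\kappa_c<\kappa<\liminf\kappa_n$, and a large integer $\Gamma$. Below, $C_\Gamma$ denotes constants that may depend on $\Gamma$ but not on $A$, $\mu$ or $X$.

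*Step 1: a rare event.* Let $A\ge2$, to be chosen in terms of $\Gamma$. Since $\kappa>\kappa_c$, there are $\mu$ and $X$, with $k=|X|$, such that $E_PL_X^{\theta_0}=E_QL_X^{1+\theta_0}>A^k$. This expectation factorizes over the connected components of $X$, so we may take $X$ connected. Integration of tail probabilities gives
$$E_PL_X^{\theta_0}\le1+\sup_{t\ge1}t^{2\theta_0}P(L_X>t).$$
Hence $t^{2\theta_0}P(L_X>t)>A^k/2$ for some $t$.

Let $\mathcal E$ be the event that (3.1), computed from the points in $X\times[-M,M]$ only, exceeds $t$. By monotone convergence, $t^{2\theta_0}P(\mathcal E)>A^k/2$ for large $M$. The event $\mathcal E$ is preserved when points are added. By Markov's inequality,
$$Q(\mathcal E)\le1/t\le\{2A^{-k}P(\mathcal E)\}^{2k_1}.\tag{A.8}$$

*Step 2: the tests.* Work in units of $h=\{\mu/(Nq)\}^{1/d}$, so that $h^\nu\asymp u_n$. Add to the data an independent Poisson process of intensity $\rho-\rho_n$, where $\rho=\mu^{1+\nu/d}/\kappa$. Call the added points and the bad points *clutter*. Given $Y$, the clutter intensity is at most $\rho$ everywhere. It tends to $\rho$ uniformly within any bounded distance of the graph of $Y$.

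Put
$$J=C_0\Gamma,\qquad\pi_0=\tfrac12P(\mathcal E)^2e^{-\Gamma k},\qquad D=(k+1)\lceil\Gamma J/\pi_0\rceil\le C_\Gamma^kP(\mathcal E)^{-2}.$$
In each block $b$, place at least $\Gamma J/\pi_0$ lattice translates of $X$ at mutual distance at least 1. For each translate, fix a spanning tree of lattice edges on its at most $2^dk$ vertices, and one vertex $v_0$.

Let $\chi$ be smooth and supported in $(-1,1)^d$, with integer translates summing to one. An array $(p'_v)$ in $\mathcal P$, indexed by the vertices, defines $G=\sum_v\chi(\cdot-v)p'_v$. Call the array *compatible* with $p\in\mathcal P$ if
$$|p'_{v_0}-p|_b\le\Gamma D^{\ell+1},\qquad\sum_{\text{tree edges }vv'}|p'_{v'}-p'_v|_v\le\Gamma k.$$
There are at most $C_\Gamma^kD^{k_0(\ell+1)}$ such arrays. Choose $M'$ so that all of them satisfy $|G-p|\le M'-M$ on the translate.

A translate *votes* for $p$ if, for some compatible array, the points $(s,z-G(s))$ above it form a configuration in the corresponding translate of $\mathcal E$. The block accepts $p$ if at least $J$ translates vote for it.

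*Step 3: condition (ii).* Suppose $|p-Y|>M'$ throughout the block. Then no good point affects any vote. The clutter is dominated by a process of law $Q$, and different translates are independent given $Y$. The acceptance probability is therefore at most
$$\{D^dC_\Gamma^kD^{k_0(\ell+1)}Q(\mathcal E)\}^J.$$
This is at most $(\Gamma D)^{-J}$ provided $\Gamma C_\Gamma^kD^{k_1}Q(\mathcal E)\le1$. In this last product the powers of $P(\mathcal E)$ cancel, by (A.8) and the bound on $D$. What remains is at most $(C_\Gamma A^{-2k_1})^k$, which is at most 1 for large $A$.

*Step 4: condition (i).* For a given translate, let $G$ be defined by the true array $(p_v)$. On the translate, $R-G$ equals $\varphi=\sum_v\chi(\cdot-v)(R-p_v)$. The summands have bounded overlap. By Taylor's formula and Lemma A.1(ii), each has bounded expected squared Sobolev norm of any fixed order. Hence $E\|\varphi\|_W^2\le Ck$.

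Call the translate *regular* if the true array is compatible with $p_b$, $\|\varphi\|_W^2\le\Gamma k$, and $|\Xi|\le\varepsilon_h^{1/4}$ on the translate. By (A.5) and Markov's inequality, regularity fails with probability at most $C/\Gamma+o(1)$. So at least half the translates in the block are regular, with probability at least $1-C/\Gamma$.

Condition on $R$ and $\Xi$. The data over different translates are now independent, because $W$ has finite range. Over a regular translate, subtract $G$ from all heights and keep the points with heights in $[-M,M]$. We claim that their law is within $o(1)$ in total variation, uniformly, of the restriction of $P_\varphi$, the law $P$ with $W+\varphi$ in place of $W$.

Indeed $\varphi$ is uniformly bounded and $\sup|W|$ on the translate is tight, so the clutter intensity converges to $\rho$ on this window. Also, at any finite set of sites the nondegenerate Gaussian law of $(1-\varepsilon_h)^{1/2}W+\Xi$ converges in total variation to that of $W$. Dominated convergence over the good sites proves the claim.

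The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$P_\varphi(\mathcal E)\ge P(\mathcal E)^2e^{-\|\varphi\|_W^2}\ge2\pi_0.$$
For large $n$, the regular translates thus vote for $p_b$ independently, each with probability at least $\pi_0$. If half the translates are regular, the expected number of votes is at least $\Gamma J/2$. Chebyshev's inequality gives (i).

Lemma A.4 and the observation after it complete the proof of (a). In Corollary 3.1, $\kappa_n=a^{1+\nu/d}\tau/\{\sigma f(0)\}$ is constant, so the corollary follows from the theorem and Proposition 3.1. ∎

#### A.2.4 Proof of Theorem 3.2

It suffices to consider subsequences on which $\kappa_n$ converges in $[0,\infty]$. A positive limit is covered by Theorem 3.1(a), since $\kappa_c=0$. So let $\kappa_n\to0$ and put $v_n=u_n\kappa_n^{-\nu/(d-\nu)}$. In units of $h$,
$$\mu^2/\rho_n=(h^\nu/v_n)^{(d-\nu)/\nu}.$$
For the lower bound, take $h^\nu$ to be a small multiple of $\min(r_n,v_n)$, and apply (A.4) and Lemma A.5.

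The rate $r_n$ is always attainable, so for the upper bound we may assume $v_n=o(r_n)$. Given $\Gamma$, choose $h$ so that $\mu^2/\rho_n=A$, a large constant. Then $h\to0$ and $\mu\to\infty$. Take $D=1$. By Lemma A.1(ii), there is $M$, independent of $A$, such that $|Y-p_b|\le M$ on block $b$ with probability at least $1-1/\Gamma$.

Accept $p$ if more than $2M(1-q)\rho_n+\mu/2$ readings in the block lie within $M$ of $p$. If $|p-Y|>M$ throughout the block, Chebyshev's inequality bounds the acceptance probability by $8M/A$.

If $|p-Y|\le M$ throughout the block, the count is Poisson with mean $2M(1-q)\rho_n+\mu-O(M^2\rho_n/\tau')$, because $f$ is Lipschitz. The last term is bounded, by (A.1). The rejection probability is therefore at most $CM/A+o(1)$. For large $A$, Lemma A.4 applies. ∎

#### A.2.5 Proof of Theorem 3.3

Here $r_n\asymp N^{-\nu/(2\nu+d)}$. Choose $\eta$ with $\limsup\tilde\kappa_n<\kappa_c$. Fix a small $\varepsilon>0$ and take $h^\nu\sim\varepsilon r_n$, with $1/h$ an integer. Constants below do not depend on $\varepsilon$. In the original units, write $Y=Y_0+V$ with independent summands, where $V=(1-2\eta)^{1/2}\sigma h^\nu W(\cdot/h)$. Then $EV(s)^2\le C\varepsilon^2r_n^2$.

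*Step 1: comparison with a sample that has no good readings.* We have $\Phi(\tilde\kappa_n,Nqh^d)\to0$. Along subsequences with $\kappa_n\to0$, this follows from (A.4). If $\kappa_n$ is bounded below, then $u_n=o(r_n)$, so $Nqh^d\to\infty$ and Proposition 3.2 applies.

For a small constant $b$, the event $\mathcal G=\{\sup|V|\le b\}$ has probability tending to one. Condition on $\mathcal G$. Construct $\mathcal A$ and $\mathcal B$ as in Lemma A.5, now with the slab $\{|z-Y_0(s)|\le b\}$.

Given $Y_0$, and after shifting and rescaling, the density of $\mathcal A$ is at most $2L_X$, where $X$ is the rescaled region. Its divergence from homogeneous clutter is therefore $O(1)+o(h^{-d})=o(Nr_n^2)$. Replacing $Y$ by $Y_0$ in the intensity of $\mathcal B$ costs at most $CN\varepsilon^2r_n^2$, by (C.3).

Let $P^\circ$ be the joint law of $Y_0$ and of readings $Y_0(s_i)+\tau\xi_i$ at Poisson sites of intensity $N(1-q)$. The chain rule and data processing give
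$$\mathrm{KL}\{\operatorname{law}(Y_0,\text{data}\mid\mathcal G)\,\|\,P^\circ\}\le\{C\varepsilon^2+o(1)\}Nr_n^2.\tag{A.9}$$

*Step 2: the conditional covariance.* Under $P^\circ$, the field $Y_0$ given the data is Gaussian. Its covariance operator $\mathcal C$ on $L^2([0,\lambda]^d)$ depends only on the sites. The spectral density of $Y_0$ is at most $g$, so
$$\|\mathcal C\|\le C\sup_\varphi\frac{\|\varphi\|_{L^2}^2}{\|\varphi\|_{H^{\nu+d/2}}^2+\sum_i\varphi(s_i)^2}.$$

Divide the region into cubes of side $t\asymp N^{-1/(2\nu+d)}$. Let $\Omega$ be the event that, in every cube, the empirical Gram matrix of the polynomials of degree at most $\nu+d/2$ lies between half and twice its expectation. By Bernstein's inequality, $\Pr(\Omega^c)=o(r_n^2)$.

On each cube, $\varphi$ is uniformly within $Ct^\nu|\varphi|_{H^{\nu+d/2}(\text{cube})}$ of such a polynomial. This is the Bramble–Hilbert lemma (Dupont and Scott, 1980) combined with Sobolev embedding. Summing over cubes gives, on $\Omega$,
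$$\|\varphi\|_{L^2}^2\le Ct^{2\nu+d}\|\varphi\|_{H^{\nu+d/2}}^2+CN^{-1}\sum_i\varphi(s_i)^2.$$
Hence $\|\mathcal C\|\le C/N$ on $\Omega$. Put $m_n=E(\operatorname{tr}\mathcal C;\Omega)$.

*Step 3: a lower bound for every predictor.* For $y>0$, Anderson's inequality gives
$$E^\circ\big(e^{-y\|Y_0-\hat Y\|_{L^2}^2}\mid\text{data}\big)\le\det(1+2y\mathcal C)^{-1/2}\le\exp\{-y(1-y\|\mathcal C\|)\operatorname{tr}\mathcal C\}.$$
Take $y=\varepsilon N$ and apply the Donsker–Varadhan inequality conditionally on the data. The expected conditional divergence is at most the joint divergence in (A.9). Since $\mathcal G$ is independent of the sites,
$$E\|Y_0-\hat Y\|_{L^2}^2\ge\{1-C\varepsilon-o(1)\}m_n-\{C\varepsilon+o(1)\}r_n^2.\tag{A.10}$$

*Step 4: an upper bound for kriging.* The actual errors are centred and uncorrelated, with variance at most $\tau^2$. So the risk of $\hat Y_K$ is at most its risk when every reading is bad. In that model it is the optimal predictor.

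Compare it with the kriging predictor designed for $Y_0$, whose linear part is a map $\mathcal K$ from readings to $L^2$. The noise contributes $\tau^2\mathcal K\mathcal K^*$ to $\mathcal C$, so $\|\mathcal K\|^2\le C/N$ on $\Omega$. On $\Omega$ there are at most $CN$ sites. Adding the independent field $V$ therefore raises the risk of this predictor by at most $C\varepsilon^2r_n^2$. Off $\Omega$, compare with the prior mean. It follows that
$$E\|Y-\hat Y_K\|_{L^2}^2\le m_n+\{C\varepsilon^2+o(1)\}r_n^2.\tag{A.11}$$

Let $m_n^*=\inf_{\hat Y}E\|Y-\hat Y\|_{L^2}^2$. Theorem 3.1(b) gives $m_n^*\ge cr_n^2$. For the optimal predictor, the left side of (A.10) is at most $(1+\varepsilon)m_n^*+C\varepsilon r_n^2$. Together with (A.11), this yields
$$E\|Y-\hat Y_K\|_{L^2}^2\le\{1+C\varepsilon+o(1)\}m_n^*.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎
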